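# Locality of the Bayes Link Predictor in Sparse Networks with Hidden Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable link predictors inspect only a small graph neighborhood of each queried pair. We ask how much this loses against the posterior given the whole network and the true model. We consider a fixed number of snapshots of a large network with bounded average degree. Its nodes have unobserved positions in $\mathbb R^d$, and its law is translation invariant and ergodic and satisfies a logarithmic moment condition. We show that the mean square loss per node vanishes as the neighborhood size grows, in two settings. In the first, links may be arbitrarily dependent, nodes or links are missing at random, the observed graph has at most one large component, and the target is determined by the component of the queried pair in the complete graph. The second consists of fully observed, irreducible Poisson latent space models whose link probabilities are estimable in the dense limit. The results hold outside a countable set of sampling rates or node densities. A linear-time histogram estimator that does not know the model attains the limit. For forecasting, it needs stationarity in time and one extra snapshot.

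## 1 Introduction

There are two common ways to predict links in a network. One fits a generative model, often with latent node positions, and computes the posterior probability of each link. This is optimal when the model is right, but the posterior couples all the nodes and is expensive to compute. The other scores a pair of nodes by the structure of the graph around it. This scales well, but it ignores almost all of the data.

Sarkar, Chakrabarti and Jordan [18] gave the second approach a statistical basis. They assumed that a link depends on the past only through a local neighborhood, and they estimated this dependence nonparametrically. Their theory keeps the number of nodes fixed and lets the number of snapshots grow. Their co-authorship graphs, however, have thousands of nodes and about ten snapshots. Moreover, the locality assumption generally fails once nodes have latent features or some data are missing, because evidence then travels along arbitrarily long paths.

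In this paper we derive locality instead of assuming it. We show that in large sparse networks with a hidden finite-dimensional geometry, the posterior is itself asymptotically a function of a bounded neighborhood. Degrees stay bounded, so the latent variables cannot in general be estimated consistently. We have no formula for the Bayes risk, and the proof does not need one.

If positions were visible, the statement would follow from martingale convergence. With hidden positions, a finite graph can contain information that no neighborhood contains. For example, the overall shape of a rectangular grid distinguishes its two directions, while the neighborhood of an interior node does not. We must show that such global information does not help.

Our contributions are the following. All of them assume a translation-invariant ergodic law and a logarithmic moment condition.

(1) *Locality under arbitrary dependence.* Suppose that nodes or links are observed independently at rate $\theta$, and that the observed graph has at most one large component. For all but countably many $\theta$, the posterior is local for every target that is determined by the component of the pair in the complete graph. This includes missing links, and future links under local dynamics like those of [18]. No independence, mixing or Markov property is required.

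(2) *Locality in latent space models.* For irreducible Poisson latent space models we need neither missing data nor an assumption on components. If link probabilities can be estimated in the dense limit, then the posterior is local at all but countably many finite densities. This remains true if the latent states of all nodes outside the observation window are revealed.

(3) *A model-free estimator.* A histogram version of the estimator of [18] attains these limits in linear time. For missing links, one snapshot suffices when $\theta$ is known. For forecasts, we assume stationarity in time and use one additional snapshot for training.

(4) *A description length method.* We show that local predictors with slightly more data match any predictor that can be specified with a vanishing number of bits per node. We then give such a specification of the Bayes predictor.

Section 2 presents the model and the estimator, and Section 3 states the main theorem. Section 4 proves consistency. Section 5 develops the description length method, and Section 6 applies it. We discuss related work in Section 7 and conclude in Section 8.

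## 2 The Model and the Estimator

### 2.1 The Model

A *spatial network* $\omega$ consists of a locally finite set of nodes with distinct positions $x_u\in\mathbb R^d$ and arbitrary marks, undirected graphs $G_1,\dots,G_T$ on these nodes, and a symmetric *target* $f(u,v)\in[0,1]$. We assume that the law of $\omega$ is invariant and ergodic under translations. Both $d$ and $T$ are fixed.

Let $Y_t(u,v)$ indicate a link at time $t$. We merge the snapshots into one graph: $u\sim v$ if the pair is linked at least once, and this edge is labeled by $(Y_1,\dots,Y_T)(u,v)$. Components, hops and isomorphisms refer to this labeled graph.

Two targets are of interest. For *missing links*, $f=Y_T$. For *forecasts*, $f(u,v)$ is the conditional probability that $Y_{T+1}(u,v)=1$ given all positions, all marks and $G_1,\dots,G_T$.

Let $N_v$ be the number of nodes within distance $\sqrt d$ of $v$, and put
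$$\kappa(u)=\sum_{v\sim u}\log(2+|x_u-x_v|+N_v),\qquad F(u)=\sum_{v\ne u} f(u,v).$$

**Assumption 1 (sparsity).** $E\sum_{u:\,x_u\in[0,1]^d}\,(1+\kappa(u)+F(u))<\infty$.

The observable part of $\omega$ is a subgraph $H$, specified below. Let $\Lambda=[0,L)^d$ and $n=L^d$, so that $\Lambda$ contains on the order of $n$ nodes. The data are the graph $H_L$ that $H$ induces on the nodes in $\Lambda$. *Positions and marks are hidden.* Nodes are identified by independent uniform names in $[0,1]$. The Bayes predictor is
$$p^*(u,v)=E[f(u,v)\mid H_L].$$

**Setting A: arbitrary dependence, partial observation.** The *items* are either all nodes (node sampling) or all links in all snapshots (link sampling). Each item is kept independently with probability $\theta\in(0,1)$, and $H$ is the resulting graph. Let $Z_{L,K}$ count the nodes in components of $H_L$ of size greater than $K$, after one largest component is discarded.

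**Assumption 2 (at most one large component).** $\lim_{K\to\infty}\limsup_{L\to\infty}EZ_{L,K}/n=0$.

**Assumption 3 (the complete graph determines the target).** The value $f(u,v)$ is zero unless $v$ lies in the component of $u$ in $\omega$. It is a function of the isomorphism type of that component, rooted at $(u,v)$.

Assumption 3 is automatic for missing links.

**Setting B: latent space models, complete observation.** Positions form a Poisson process of intensity $\lambda$, and marks are i.i.d. in a complete separable metric space. The position and mark of a node form its *latent state*. Given the latent states, the histories $(Y_1,\dots,Y_T)(u,v)$ of different pairs are independent, and the law of each is a fixed translation-invariant function of the two states. The target is a fixed translation-invariant function of the two states and the pair's history. Here $H$ is the whole graph. By the Mecke formula [11], Assumption 1 holds for every $\lambda$ if it holds for one.

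**Assumption 4 (irreducibility and dense consistency).**

(i) For every $\lambda$, two nodes added at almost any pair of latent states lie in the same component with positive probability.

(ii) There are $[0,1]$-valued functions $\hat f_\lambda$ of the component rooted at $(u,v)$, equal to zero if $u$ and $v$ are not connected, with the following property. For any $R$, add two nodes $u,v$ with independent random marks and with $x_v-x_u$ uniform in the ball of radius $R$. Then $\hat f_\lambda(u,v)-f(u,v)\to0$ in probability as $\lambda\to\infty$.

We use a theorem of Chebunin and Last [5, Theorem 12.1]: a model of this kind with finite mean degree and property (i) has at most one infinite component almost surely.

### 2.2 The Estimator

Let $B_r(u)$ consist of the nodes within $r$ hops of $u$ and the labeled edges that have an endpoint within $r-1$ hops. Fix a size $s$. Let $r(u)$ be the largest $r\le s$ for which $B_r(u)$ has at most $s$ nodes.

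For $v\ne u$ in $B_{r(u)}(u)$, the *cell* of $(u,v)$ is $r(u)$ together with the isomorphism type of $(B_{r(u)}(u),u,v)$. Other pairs have no cell and receive the prediction $0$. There are finitely many cells. Let $\eta(c)$ count the ordered pairs of $H_L$ in cell $c$. The estimator is
$$\hat g_s(c)=\min\{1,\ \eta^+(c)/\eta(c)\},\qquad 0/0=0,\tag{1}$$
with the following counts.

*Missing links, under link sampling.* A cell that already shows a link between $u$ and $v$ at time $T$ gets the value $1$. For any other cell $c$, count the observed time-$T$ links $(u,v)$ whose cell becomes $c$ when that one link is erased. Let $\eta^+(c)$ be this count times $(1-\theta)/\theta$.

*Forecasts.* Suppose that one earlier snapshot $G_0$ is observed in the same way. Assume that the network extended by $G_0$ and $G_{T+1}$ is still invariant and ergodic. Assume also that it is *stationary in time*: seen from a typical node, the graph sequences $(G_0,\dots,G_T)$ and $(G_1,\dots,G_{T+1})$ have the same law. Compute $\eta(c)$ from snapshots $0,\dots,T-1$. Let $\eta^+(c)$ count those pairs that are observed to be linked at time $T$, divided by $\theta$ under link sampling. Then apply (1) to the cells computed from snapshots $1,\dots,T$.

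**Remarks.** This is the ratio estimator of [18] with bandwidth zero and the whole neighborhood as the feature. For fixed $s$ and $T$, a cell is found in constant time from adjacency lists. Training therefore takes linear time, and a query takes constant time. The estimator does not use $d$ or the law of $\omega$.

### 2.3 Examples

**Example 1 (triadic closure on a hidden geometry).** Place Poisson nodes with i.i.d. marks in the plane, and let $G_1$ join those at distance at most $1$. At each later time, every pair within two hops in the merged graph so far is linked independently. The link probability may be any translation-invariant function of the past, the positions and the marks. Call $\theta$ *supercritical* if the intensity of the sampled graph $G_1$ exceeds its critical intensity for percolation.

**Example 2 (moving latent positions).** Nodes start from a Poisson process and follow independent random walks $X_t(u)$ with isotropic steps that have a finite logarithmic moment. They carry independent i.i.d. weights $w_u\ge1$ with $E[w\log(2+w)]<\infty$. Given these variables, links are independent over pairs and times, with probability
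$$\rho\big(|X_t(u)-X_t(v)|/(w_uw_v)^{1/d}\big).$$
Here $\rho$ is nonincreasing and $0<\int\rho(|x|)\log(2+|x|)\,dx<\infty$. The mark records the weight and the steps up to time $T$. This family includes random geometric graphs, sparse versions of the models of [10, 21], and scale-free graphs of the kind studied in [4].

**Proposition 2.1.** *(a) Example 1 satisfies Assumption 1. It satisfies Assumption 2 for all but countably many supercritical $\theta$. Assumption 3 holds for missing links, and also for forecasts if the link probabilities depend only on the graph of the pair's component.*

*(b) Example 2, with the forecast target, satisfies Assumptions 1 and 4 if the weights are constant or $\rho$ is strictly decreasing. It is stationary in time.*

The proof is in the Appendix.

## 3 Bayes Optimality of Local Prediction

Let $g_s(c)$ be the limiting average of $f$ over the pairs in cell $c$, which exists by Lemma 4.1. Write $g_s(u,v)$ for its value at the cell of $(u,v)$ in $H_L$. Sums over $u,v$ run over ordered pairs of distinct nodes of $H_L$.

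**Theorem 3.1 (locality).** *Let Assumption 1 hold.*

*(A) In Setting A, let Assumption 3 hold. Then for every $\theta$ that satisfies Assumption 2 and lies outside a countable set,*
$$\lim_{s\to\infty}\ \limsup_{L\to\infty}\ \frac1n\,E\sum_{u,v}\big(p^*(u,v)-g_s(u,v)\big)^2=0.\tag{2}$$
*This remains true if $p^*$ is also conditioned on any binary string of expected length $o(n)$ that is computed from $\omega$ and $H$ without using the names.*

*(B) In Setting B, let Assumption 4 hold. Then (2) holds for every $\lambda$ outside a countable set. This remains true if $p^*$ is also conditioned on the latent states of all nodes outside $\Lambda$ and on their links into $\Lambda$.*

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, and those given in Section 2.2 for the estimator in question, (2) holds with $\hat g_s$ in place of $g_s$.*

The expectation in (2) is exactly the excess squared-error risk of $g_s$ over the Bayes predictor. The theorem also controls ranking. Suppose we recommend the $k=O(n)$ pairs with the highest scores $g_s$. By Cauchy–Schwarz, the expected shortfall in true links, compared with the best recommendation based on $H_L$, is at most $2\{kE\sum(p^*-g_s)^2\}^{1/2}$.

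From now on, $p^*$ is conditioned on the side information allowed in the theorem. The statement without it follows by Jensen's inequality. The constant $C$ depends only on $d$, $T$ and the model, and subscripts show any further dependence.

**Notation.** For a translation-equivariant function $a$ of pairs of nodes, put
$$\mathbb Q[a]=E\sum_{u\in H,\ x_u\in[0,1]^d}\ \sum_{v\in H\setminus\{u\}}a(u,v)=\gamma\,E^o\sum_{v}a(u,v).$$
Here $\gamma$ is the intensity of $H$, and $E^o$ is the Palm expectation at a typical node $u$ of $H$. The mass transport principle [1, 11] says that $\mathbb Q$ is unchanged when $u$ and $v$ are swapped. Norms are taken in $L^2(\mathbb Q)$.

In Setting A, give each item an independent uniform *coin* in $[0,1]$. For $0\le\delta\le1-\theta$, let $H^\delta$ keep the items whose coin is at most $\theta+\delta$, and color those that are not in $H=H^0$. Let $Q_\delta$ be the orthogonal projection onto the functions that vanish unless $v$ is in the component of $u$ in $H^\delta$, and that depend only on this named, colored component rooted at $(u,v)$. On the event that $u$ and $v$ are connected in $H^\delta$, it is a conditional expectation.

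In Setting B, we obtain $H^\delta$ by adding colored Poisson nodes of intensity $\delta$, and we define $Q_\delta$ in the same way. This is node sampling from the model at any intensity $\lambda'>\lambda+\delta$.

The main step is the following bound, which has no exceptional parameter values.

**Proposition 3.3.** *Under Assumptions 1–3 in Setting A, or Assumptions 1 and 4 in Setting B, for every admissible $\delta>0$,*
$$\limsup_{L\to\infty}\frac1nE\sum_{u,v}p^*(u,v)^2\le\|Q_\delta f\|^2 .$$

*Proof of Theorem 3.1.* Let $\vartheta$ equal $1$ under link sampling, $\theta$ under node sampling, and $\lambda$ in Setting B. In Setting B, read $\lambda$ for $\theta$ below. Put $S(\theta)=\|Q_0f\|^2/\vartheta^2$.

Given $\omega$ and the uncolored graph $H^\delta$, colors and names are i.i.d., so they carry no information about $f$. Hence $\|Q_\delta f\|^2=\vartheta^2S(\theta+\delta)$. The range of $Q_\delta$ contains that of $Q_0$, so $S$ is nondecreasing. Outside the countable set of its discontinuities, Proposition 3.3 gives
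$$\limsup_L n^{-1}E\sum p^{*2}\le\|Q_0f\|^2.$$
Since $E\sum g_sp^*=E\sum g_sf$, Lemma 4.1 gives
$$\frac1nE\sum(p^*-g_s)^2=\frac1nE\sum p^{*2}-\|g_s\|^2+o(1).$$
The same lemma shows that $\|g_s\|\to\|Q_0f\|$. ∎

## 4 Consistency of the Estimator

Cells are defined in the infinite graph $H$ just as in $H_L$. Write $\mathbb Q[c]$ for the measure of cell $c$.

**Lemma 4.1.** *For fixed $s$ and each cell $c$, the following limits hold in $L^1$:*
$$\frac1n\#\{\text{pairs of }H_L\text{ in }c\}\to\mathbb Q[c],\qquad\frac1n\sum_{(u,v)\text{ in }c}f(u,v)\to\mathbb Q[f;c].$$
*Thus $g_s(c)=\mathbb Q[f;c]/\mathbb Q[c]$. As $s\to\infty$, $g_s\to Q_0f$ in $L^2(\mathbb Q)$.*

*Proof.* Each node is the first member of at most $s$ pairs that have a cell. These cells depend on finitely many nodes. They are therefore the same in $H_L$ and in $H$, except at an expected number $o(n)$ of nodes. Independent marking preserves ergodicity, so the two limits follow from the mean ergodic theorem.

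The function $g_s$ is the projection of $f$ onto the span of the cell indicators. The cell at size $s+1$ determines the cell at size $s$, so these spans increase. For large $s$ they contain the indicator of any given finite doubly rooted ball. Their union is therefore dense among the square integrable functions of the unnamed component that vanish when $v$ is outside it. Finally, $Q_0f$ does not depend on the names. ∎

*Proof of Corollary 3.2.* The same ergodic argument applies to $\eta$ and $\eta^+$. For forecasts, stationarity in time gives $\eta(c)/n\to\mathbb Q[c]$ and $\eta^+(c)/n\to\mathbb Q[f;c]$.

For missing links, let $\mu$ be the $\mathbb Q$-measure of the pairs with $Y_T(u,v)=1$ whose cell is $c$ once this link is erased. This event does not depend on the coin of the link. Hence the raw count divided by $n$ tends to $\theta\mu$, while $\mathbb Q[f;c]=(1-\theta)\mu$.

In both cases, $\hat g_s(c)\to g_s(c)$ in probability whenever $\mathbb Q[c]>0$. There are finitely many cells, and their normalized counts converge in $L^1$. It follows that $E\sum(\hat g_s-g_s)^2=o(n)$. ∎

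## 5 Predictors with Short Descriptions

In this section $H$ is a sample from $\omega$ as in Setting A. We use Assumption 1 only.

Call $(\omega,H,\text{names})$ the *base*, and let $\mathcal B\subset L^2(\mathbb Q)$ be the space of functions of the base. Given the base, the coins are still independent.

We consider equivariant predictors $p_L(u,v)\in[0,1]$ with $\sup_L\mathbb Q[p_L]<\infty$. They may use the base and auxiliary randomness. The auxiliary randomness is jointly stationary with the base, and independent of the coins given the base.

**Definition.** The sequence $p_L$ is *cheap* if it has the following three properties.

1. There is an equivariant family of disjoint finite sets of nodes, called *tiles*, such that $p_L(u,v)=0$ unless $u$ and $v$ share a tile. Each tile is connected in $H$ and has at least $m_L$ nodes, where $m_L\to\infty$.
2. For $u$ in a tile $A$, a fixed decoder computes the restriction of $p_L$ to $A\times A$ from three inputs. These are the named component of $H$ rooted at $u$, a nonempty binary string $\beta$, and a *public* random element $\Pi$. The element $\Pi$ is the same for all tiles and is independent of the base and the coins.
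3. $E^o[\,|\beta|/|A|\ ;\ u\text{ lies in a tile}\,]\to0$.

The decoder does not see the positions of the nodes of $H$, but the string may depend on them.

**Proposition 5.1.** *Let $p_L$ be cheap, and let $p$ be a weak limit in $L^2(\mathbb Q)$ of its conditional expectations given the base. Let $\varphi$ be a bounded function of the component of $\omega$ rooted at $(u,v)$, viewed as a labeled graph, that vanishes when $u$ and $v$ are not connected. Then for every $0<\delta\le1-\theta$,*
$$\mathbb Q[(p-Q_\delta p)\,\varphi]=0.$$

Steps 1–3 of the proof show that the best guess of $p$ from $H^\delta$ does not depend on which extra items were drawn. Step 4 deduces that drawing more items cannot improve this guess.

*Proof.* Note that $0\le p\le1$ and $\mathbb Q[p]<\infty$. For a finitely supported array $h$ on pairs of nodes of $H$, write $h\cdot a=\sum h(w,v)a(w,v)$ and $|h|^2=h\cdot h$.

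**Step 1: sub-Gaussian test functions.** Fix $R$ and $k$. Let $\psi(u,v)$ be an equivariant function bounded by $1$. It may depend arbitrarily on the base, but it depends on the coins only through items lying entirely within distance $R$ of $u$. Suppose that it vanishes unless $|x_u-x_v|\le R$ and at most $k$ nodes lie within distance $2R\sqrt d$ of $u$. Put
$$\xi=\psi-E[\psi\mid\text{base}].$$
By martingale convergence and truncation, these functions $\xi$ span a dense subspace of $\mathcal B^\perp$.

We claim that, with $\sigma=2^{d+1}k^2$,
$$E^o\big[\exp(h\cdot\xi-\sigma|h|^2)\mid\text{base}\big]\le1\tag{3}$$
for every $h$ determined by the base.

Divide space into cubes of side $2R$, and group the pairs $(w,v)$ by the cube of $w$. A cube has at most $k^2$ pairs at which $\xi$ can be nonzero. Its contribution to $h\cdot\xi$ is therefore centered and bounded by $2k$ times the Euclidean norm of its part of $h$. Cubes whose indices agree modulo $2$ use disjoint sets of coins. Apply Hoeffding's lemma within each of the $2^d$ classes and Hölder's inequality across classes. This gives (3).

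**Step 2: projection preserves (3).** Put $\zeta=Q_\delta\xi$. Let $\mathcal G$ be the named, colored component of $H^\delta$ rooted at $u$. For all nodes $w,v$ of $H$ in $\mathcal G$, we claim that
$$E^o[\xi(w,v)\mid\mathcal G]=\zeta(w,v).\tag{4}$$

Let $\Phi(u,w,v)$ be a bounded function of the component with three distinguished nodes of $H$. Suppose that it vanishes unless $u,v\in B_r(w)$ and this ball has at most $s$ nodes. Mass transport between $u$ and $w$ gives
$$E^o\sum_{w,v}\Phi(u,w,v)\,(\xi-\zeta)(w,v)=E^o\sum_v\Big(\sum_w\Phi(w,u,v)\Big)(\xi-\zeta)(u,v).$$
The inner sum on the right lies in the range of $Q_\delta$, so both sides vanish. This proves (4).

Now let $h$ be supported on the component of $u$ in $H$, and determined by that rooted component and $\Pi$. Then $h$ is a function of $(\mathcal G,\Pi)$, and it is also a function of the base and $\Pi$. By (4), Jensen's inequality and (3),
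$$E^o\exp(h\cdot\zeta-\sigma|h|^2)\le1.\tag{5}$$

**Step 3: a union bound over descriptions.** Let $h_\beta$ be the array that the decoder produces from $\beta$, with $h_\beta=0$ if decoding fails. Fix $t>0$ and put
$$W=\sum_\beta4^{-|\beta|}\exp\big(t\,h_\beta\cdot\zeta-t^2\sigma|h_\beta|^2\big).$$
The weights $4^{-|\beta|}$ sum to $1$, so $E^oW\le1$ by (5). Since $\log W\le W$, every string satisfies
$$h_\beta\cdot\zeta\le t\sigma|h_\beta|^2+\frac{|\beta|\log4+W}{t}.$$
Apply this to the string of the tile $A$ containing $u$, and divide by $|A|$. Mass transport within tiles gives
$$\mathbb Q[p_L\zeta]\le t\sigma\,\mathbb Q[p_L^2]+\frac\gamma t\Big(\log4\cdot E^o\Big[\frac{|\beta|}{|A|};\ u\text{ lies in a tile}\Big]+\frac1{m_L}\Big).$$

Let $L\to\infty$ and then $t\to0$, and repeat with $-\xi$ in place of $\xi$. We obtain $\mathbb Q[p_L\zeta]\to0$. The auxiliary randomness is independent of the coins given the base, so this implies
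$$\mathbb Q[(Q_\delta p)\,\xi]=\mathbb Q[p\,\zeta]=0.$$
By density, $Q_\delta p\in\mathcal B$.

**Step 4: analytic continuation in the sampling rate.** Put $e=p-Q_\delta p$. This function is integrable, it depends only on the base, and $Q_\delta e=0$.

Let $\Phi$ be a bounded function of the colored ball $B_r(u)$ with $v$ distinguished. Suppose that it vanishes unless the ball contains $v$ and has at most $s$ nodes. For $0<t\le1$, let $\Psi(t)=\mathbb Q[e\,\Phi]$, where the ball is taken in $H^{t(1-\theta)}$.

Given the base, this graph includes each item outside $H$ independently with probability $t$. The ball takes a given possible value exactly when its $k$ colored items are included and the $j$ further items that would change it are not. Here $k$ is bounded by some $k_0(s,T)$, and $j$ is finite. Because $e$ depends only on the base, we obtain
$$\Psi(t)=\sum_{k\le k_0}\sum_{j\ge0}a_{kj}\,t^k(1-t)^j,\qquad\sum_{k,j}|a_{kj}|\,t^k(1-t)^j\le\|\Phi\|_\infty\,\mathbb Q[|e|],$$
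for all $0<t<1$, with coefficients that do not depend on $t$. Each series in $1-t$ has radius of convergence at least $1$. Thus $\Psi$ is analytic on $(0,1)$. It is continuous at $1$ by dominated convergence.

If $t(1-\theta)\le\delta$, then $H^{t(1-\theta)}$ is obtained from $H^\delta$ by independently thinning the colored items. Since $Q_\delta e=0$, we have $\Psi(t)=0$ for these $t$. Hence $\Psi$ vanishes identically, and in particular $\Psi(1)=0$. At $t=1$ the ball is taken in $\omega$. Since $e$ is integrable, a monotone class argument extends the identity $\mathbb Q[e\,\Phi]=0$ to $\varphi$. ∎

## 6 A Short Description of the Bayes Predictor

We now prove Proposition 3.3, and we assume its hypotheses throughout this section. We begin with two consequences of Assumption 1.

First, truncation at level $M$ shows that any random set $V$ of nodes in $\Lambda$ satisfies
$$E\sum_{u\in V}(\kappa(u)+F(u))\le M\,E|V|+n\,\varepsilon_M,\qquad\varepsilon_M\to0\text{ as }M\to\infty.\tag{6}$$

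Second, let $b_L$ count the edges of $H$ with exactly one end in $\Lambda$, and write $x=x_u-x_v$. Then
$$Eb_L\le n\,\mathbb Q\big[\min(1,d|x|/L);\,u\sim v\big]=o(n/\log L).\tag{7}$$
The last step is dominated convergence, using $\min(1,d|x|/L)\log L\le C\log(2+|x|)$.

We can therefore choose $m_L=o(n)$ with $m_L/\log L\to\infty$ and $m_LEb_L=o(n)$. Call a component of $H_L$ *big* if it has at least $m_L$ nodes. Put
$$a_L=\frac1nE\sum_{A\text{ big}}\ \sum_{u,v\in A}p^*(u,v)^2,\qquad q=Q_0f\cdot\mathbf 1\{\text{the component of }u\text{ in }H\text{ is finite}\}.$$

**Lemma 6.1.** $\ \limsup_L\big(n^{-1}E\sum p^{*2}-a_L\big)\le\|q\|^2$.

**Lemma 6.2.** *There is a cheap sequence $p_L$ with $\mathbb Q[p_Lf]=a_L+o(1)$ and $\mathbb Q[p_L^2]=a_L+o(1)$. In Setting B, it depends only on $H$, the latent states of its nodes, and auxiliary randomness.*

*Proof of Proposition 3.3.* Pass to a subsequence along which $a_L\to a=\limsup a_L$, and along which the conditional expectations of $p_L$ given the base converge weakly to some $p$. Then $\mathbb Q[pf]=a$ and $\|p\|^2\le a$. Tiles are connected and their sizes diverge, so $p$ vanishes on finite components. It is therefore orthogonal to $q$.

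We claim that $e=p-Q_\delta p$ satisfies $\mathbb Q[ef]=0$. In Setting A, this is Proposition 5.1 with $\varphi=f$.

In Setting B, regard $H$ and $H^\delta$ as node samples of the model at an intensity $\lambda'>\lambda+\delta$. The function $e$ does not depend on $\lambda'$, and Proposition 5.1 gives $\mathbb Q[e\hat f_{\lambda'}]=0$. Since $|e|\le1$,
$$|\mathbb Q[ef]|\le\mathbb Q\big[|e|;\,|x|>R\big]+\mathbb Q\big[|f-\hat f_{\lambda'}|;\,|x|\le R\big].$$
Let $\lambda'\to\infty$, using Assumption 4(ii), and then let $R\to\infty$. This proves the claim.

As $q$ lies in the range of $Q_\delta$, we conclude that
$$a+\|q\|^2=\mathbb Q[(p+q)f]=\mathbb Q[(p+q)\,Q_\delta f]\le(a+\|q\|^2)^{1/2}\,\|Q_\delta f\|.$$
Thus $a+\|q\|^2\le\|Q_\delta f\|^2$, and Lemma 6.1 completes the proof. ∎

### 6.1 Pairs Outside Big Components

*Proof of Lemma 6.1.* Fix $K$, and call a component of $H_L$ *small* if it has at most $K$ nodes. In Setting B, call a component *free* if it has no edge leaving $\Lambda$. In Setting A, call every component free. Names are independent of everything else, so posterior means are invariant under the automorphisms of the union of the free components.

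For any set of pairs determined by the data, $E\sum p^{*2}\le E\sum f$ over that set. Small components that are not free contain at most $Kb_L$ nodes. By (6), we may ignore all pairs that meet them. Three kinds of pairs remain.

*(i) Both nodes lie in the same small free component.* At size $s=K$, the cell of such a pair determines its whole component. By invariance, $p^*$ is constant over the pairs of this kind in a given cell $c$, and it equals the posterior mean of their average target. Lemma 4.1 then gives $E\sum|p^*-g_K(c)|=o(n)$ over these pairs. On these cells $g_K=q$. The total contribution is at most $n\|q\|^2+o(n)$.

*(ii) One node, say $u$, lies in a small free component that does not contain $v$.* Let $f'(u,v)=f(u,v)\mathbf 1\{F(u),F(v)\le M\}$, and let $p'$ be its posterior mean. Then $p^{*2}\le2p'^2+2(p^*-p')$. Also $n^{-1}E\sum(p^*-p')\le\mathbb Q[f-f']$, which tends to $0$ as $M\to\infty$.

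The row and column sums of $p'$ are at most $M$. If more than $J$ free components are isomorphic to that of $u$, invariance gives $p'(u,v)\le M/J$. At most $C_KJ$ nodes $u$ fail this condition. These pairs therefore satisfy
$$\sum p'^2\le M^2|H_L|/J+C_KJM.$$
Divide by $n$, and let $L$, $J$ and $M$ tend to infinity in that order. The contribution is $o(n)$.

*(iii) Neither node lies in a small component, and they do not share a big component.* In Setting A, one of the two nodes belongs to a set of at most $Z_{L,K}+m_L$ nodes. By (6) and Assumption 2, the normalized contribution vanishes as $L\to\infty$ and then $K\to\infty$.

In Setting B, every component of $H_L$ that lies in an infinite component of $H$ has an edge leaving $\Lambda$. So at most $m_Lb_L$ nodes of infinite components lie in components of $H_L$ that are not big, and $m_LEb_L=o(n)$. Moreover, any finite path lies in one cube of a randomly shifted grid of side $L$ with probability tending to $1$. The normalized contribution therefore has upper limit at most
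$$\mathbb Q[f;\ u,v\text{ lie in components of }H\text{ of size}>K,\text{ but not in a common infinite one}].$$
This tends to $0$ as $K\to\infty$, because there is at most one infinite component. ∎

### 6.2 Coding under Arbitrary Dependence

In both settings we tile $\mathbb R^d$ by translates of $\Lambda$ with an independent uniform shift, and we carry out the same construction in each cube. Tiles will be big components. By mass transport, property 3 of cheapness follows if we can bound the string length for each tile, uniformly over its root, so that the bounds in $\Lambda$ have expected sum $o(n)$.

We encode an integer $j\ge0$ in a self-delimiting way with at most $C\log(2+j)$ bits.

*Describing a tile.* Let $A$ be a component of $H_L$ with $i(A)$ internal edges and $b(A)$ edges leaving $\Lambda$. The decoder explores $H$ from $u$, breadth first and in order of names. It must be told which of the edges it examines leave $\Lambda$. The answers form a sequence of $i(A)$ zeros and $b(A)$ ones, and we send its run lengths.

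For any $\varepsilon>0$ we have $\log(2+j)\le\varepsilon j+C_\varepsilon$. The cost is therefore at most $C\varepsilon\,i(A)+C_\varepsilon(1+b(A))$. By (7), the expected total over big components is at most
$$C\varepsilon n+o(n).\tag{8}$$

*Proof of Lemma 6.2 in Setting A.* The only tile in $\Lambda$ is the largest component $A$, provided that it is big. Ties are broken by names. Put $p_L=p^*$ on $A$. Then $\mathbb Q[p_L]\le\mathbb Q[f]$. Since $A$ is determined by the data,
$$\mathbb Q[p_Lf]=\mathbb Q[p_L^2]=\frac1nE\sum_{u,v\in A}p^{*2}.$$
By (6) and Assumption 2, this equals $a_L+o(1)$.

To compute $p^*$ on $A$, the decoder needs $A$, the side information, and the isomorphism types of the other components. The first costs (8), and the second costs $o(n)$.

For the components with at most $K$ nodes, we send the number of copies of each type. This costs $C_K\log(2+|H_L|)$.

For each remaining component, take a closed walk that crosses every edge once in each direction. At each step send the edge label, the displacement between the unit cubes of the two endpoints, and the index of the new node within its unit cube. These data determine the component up to isomorphism. They cost at most $C\sum\kappa(u)$, summed over the nodes of the component. The remaining components contain $Z_{L,K}$ nodes in all. By (6) and Assumption 2, their expected cost divided by $n$ vanishes as $L\to\infty$ and then $K\to\infty$.

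Letting $\varepsilon\to0$ and $K\to\infty$ slowly with $L$ gives expected length $o(n)$. ∎

### 6.3 Coding in Latent Space Models

Without Assumption 2, the cube may contain many big components, and describing the other ones could be too expensive. We replace them by a simulation, most of which is public.

*Proof of Lemma 6.2 in Setting B.* Let $\Pi$ be an independent copy of the infinite network, including its latent states. This is the public element, and it is translated along with $\Lambda$ to each cube. Draw new links between $H_L$ and $\Pi$, independently and according to the model.

For a component $A$ of $H_L$, let $D(A)$ be the set of nodes of $\Pi$ *inside* $\Lambda$ that are linked to $A$. Let $\Sigma(A)$ be the network formed by $A$ and $\Pi\setminus D(A)$, including the new links from $A$ to nodes outside $\Lambda$. Then $A$ is a component of the restriction of $\Sigma(A)$ to $\Lambda$.

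For every nonnegative function $\Gamma$ of a network with latent states and a distinguished set of nodes,
$$E\sum_A\Gamma(A,H)=E\sum_A\Gamma(A,\Sigma(A)).\tag{9}$$
To see this, apply the multivariate Mecke formula [11, 5] to the nodes of $A$. Both sides become integrals over connected finite configurations $A$ in $\Lambda$, with respect to the same measure. The two integrands are
$$E\big[\mathbf 1\{D(A)=\emptyset\}\,\Gamma(A,\Sigma(A))\big]\qquad\text{and}\qquad P(D(A)=\emptyset)\;E\,\Gamma(A,\Sigma(A)).$$
For fixed $A$, the Poisson marking theorem shows that $D(A)$ is independent of $\Sigma(A)$. The integrands therefore agree.

The tiles are all the big components. On a tile $A$, let $p_L$ be the Bayes rule, with its side information, applied to $\Sigma(A)$. The values of $f$ on $A$ depend only on the states and links within $A$. Hence (9) gives
$$\mathbb Q[p_Lf]=\mathbb Q[p_L^2]=a_L,\qquad\mathbb Q[p_L]\le\mathbb Q[f].$$

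It remains to describe the input of this rule. Fix $K$ and $\ell\ge1$. Consider the components of the restriction of $\Pi\setminus D(A)$ to $\Lambda$. Let $U(A)$ be the union of those that have more than $K$ nodes or an edge leaving $\Lambda$. Divide space into *blocks* of side $\ell$, and let $\mathcal T(A)$ be the set of blocks that meet $A\cup D(A)$. The string has five parts. The costs below are expected totals over all big $A$.

*Part 1: the tile.* This costs (8).

*Part 2: the new links from $A$ that leave $\Lambda$.* For each one, send its label, the index of its endpoint in $A$, the unit cube of its other endpoint, and the index of that endpoint within the cube. By the Mecke formula, the cost is at most
$$Cn\,\mathbb Q\big[\min(1,d|x|/L)\,(\log L+\log(2+|x|));\,u\sim v\big].$$
This is $o(n)$, as in (7).

*Part 3: the components outside $U(A)$.* Send the number of each isomorphism type. There are at most $|H_L|/m_L$ tiles, so the cost is at most $C_K\,n\log L/m_L=o(n)$.

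*Part 4: the set $\mathcal T(A)$.* The set $A\cup D(A)$ is connected by the edges within $A$ and the new edges to $D(A)$. These edges therefore connect the blocks of $\mathcal T(A)$. Send one block, and then the displacements along a traversal of a spanning tree. Each tree edge comes from an edge that joins two different blocks, and different tiles use different edges. The cost is at most
$$Cn\,\mathbb Q\big[\min(1,d|x|/\ell)\log(2+|x|);\,u\sim v\big]+o(n).\tag{10}$$
The coefficient of $n$ tends to $0$ as $\ell\to\infty$.

*Part 5: the nodes of $U(A)$ in these blocks.* For each block $B\in\mathcal T(A)$, one bit says whether it meets $U(A)$. These bits are absorbed in (10). If $B$ does meet $U(A)$, we send one membership bit for each node of $\Pi\cap B$.

The decoder now deletes from $\Pi\cap\Lambda$ every node that lies in a block of $\mathcal T(A)$ and is not in $U(A)$. The deleted set contains $D(A)$ and avoids $U(A)$. Consequently, $U(A)$ is the union of the remaining components that have more than $K$ nodes or an edge leaving $\Lambda$. Together with $\Pi$ and Parts 1–3, this determines $p_L$ on $A$.

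We must still bound the membership bits. Their number in block $B$, summed over tiles, is at most
$$|\Pi\cap B|\,\big(|H_L\cap B|+\#\{\text{new edges meeting }\Pi\cap B\}\big).$$
For fixed $\ell$, these variables are uniformly integrable over $B$ and $L$. It therefore suffices to show that a block far from the boundary of $\Lambda$ rarely needs any membership bits.

Let $B^R$ be the set of points within distance $R$ of $B$. If $B$ needs membership bits, then one of two things happens. Either a new edge longer than $R$ meets $\Pi\cap B$, or some big $A$ meets $B^R$ while $U(A)$ meets $B$. The probability of the first event tends to $0$ as $R\to\infty$, uniformly in $B$ and $L$. By (9), once $m_L>K$, the probability of the second is at most
$$E\big[\,|H\cap B^R|\ ;\ \mathcal E\,\big].$$
Here $\mathcal E$ is the event that $B^R$ meets two components of $H_L$, each having more than $K$ nodes or an edge leaving $\Lambda$.

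As the distance from $B$ to the boundary grows, this bound tends to
$$E\big[\,|H\cap B^R|\ ;\ B^R\text{ meets two components of }H\text{ of size}>K\,\big].$$
By uniqueness of the infinite component, this tends to $0$ as $K\to\infty$. So for fixed $\ell$, the expected number of membership bits divided by $n$ vanishes as $L\to\infty$ and then $K\to\infty$.

Choose $\varepsilon$ small, then $\ell$ large, and then $K$ large. The total cost is eventually below any given multiple of $n$. A diagonal choice of the parameters completes the proof. ∎

## 7 Related Work

Earlier justifications of local link prediction fall into two groups. The first works within a generative model and lets degrees grow. Sarkar, Chakrabarti and Moore [19] relate common neighbors and path counts to latent distances, and Sarkar, Chakrabarti and Bickel [20] study common neighbors in blockmodels. Latent distances in geometric graphs with growing degrees are estimated in [2, 6]. Results of this kind are what Assumption 4(ii) asks for. Theorem 3.1(B) converts dense consistency into Bayes optimality at bounded average degree.

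The second group compares local methods with other heuristics. Zhang and Chen [23] show that the Katz index, rooted PageRank and SimRank can be approximated from local subgraphs. Our benchmark is the posterior itself.

The closest result that we know is due to El Alaoui and Montanari [7]. They take an amenable graph, assign it i.i.d. labels from a finite alphabet, and observe conditionally independent measurements along the edges. If a fraction $\varepsilon$ of the labels is revealed, they show that local algorithms are optimal for almost every $\varepsilon$. They also show that local algorithms can be suboptimal on random regular graphs. We borrow from them the idea of trading a small boundary against a little extra data. In our problem the graph is itself the measurement and no latent variable inside the window is revealed. In Setting A, there is also no Markov structure.

Related entropy arguments appear in the work of Rebeschini and van Handel [16] on filtering in infinite systems, and in that of Sharan et al. [22] on prediction from short time windows.

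Several of our tools are classical. Step 3 of Proposition 5.1 is an Occam bound [3]. Step 4 adapts the fact that independent thinning determines the law that was thinned. Identity (9) is a form of the spatial Markov property of Poisson clusters [5]. Assumption 2 is a version of van der Hofstad's condition for a local giant component [12]. The erasure count in Section 2.2 is in the spirit of Good [8] and Robbins [17], and the sprinkling argument in the Appendix follows Häggström and Peres [9]. Background on link prediction and on continuum percolation can be found in [13] and [14].

## 8 Conclusions

Under the assumptions of Theorem 3.1, restricting attention to bounded neighborhoods costs arbitrarily little, even when the network does not satisfy a local Markov property. Counting neighborhood patterns then matches full posterior inference under the true model.

The result has several limits. We give no rate in $s$, so we do not claim that two hops suffice. We do not know whether the countable exceptional set is needed in Example 2. The error is measured in mean square, so the theorem does not resolve the very small probabilities of distant pairs. Finally, when links depend on both hidden variables and past links of other pairs, we cover missing links but not forecasts in general.

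## 9 Appendix

### 9.1 Proof of Proposition 2.1(a)

The network is an equivariant function of an independently marked Poisson process, so it is ergodic. Links have bounded length, which gives Assumption 1. The statement about Assumption 3 is immediate. New links join nodes that are already connected. Hence $\omega$ has the same components as $G_1$, and at most one of them is infinite.

For supercritical $\theta$, let $I_\theta$ be the infinite component of the sampled $G_1$. We use a theorem of Penrose [15]: in a supercritical planar random connection model with a nonincreasing connection function of finite range, the fraction of the nodes in $\Lambda$ that lie in the largest component converges in probability to the percolation probability. It follows that all but $o(n)$ nodes of $I_\theta\cap\Lambda$, in expectation, lie in a single component of $H_L$.

Let $C_\theta$ be the component of $H$ that contains $I_\theta$. With the samples coupled by the coins, $C_\theta$ increases with $\theta$. Suppose that $H$ has another infinite component $C'$. It lies at some finite hop distance $k$ from $C_\theta$ in $\omega$.

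Infinitely many nodes of $C'$ attain this distance. Otherwise each node of $C'$ could send unit mass to a finite set, contradicting mass transport. By local finiteness, there are then infinitely many disjoint paths of length $k$ from $C'$ to $C_\theta$. For any $\delta>0$, one of them lies in $H^\delta$ almost surely. Thus $C'\subset C_{\theta+\delta}$ for every $\delta>0$, and the intensity of $C_\theta$ jumps at $\theta$. This can happen for only countably many $\theta$.

For any other supercritical $\theta$, assign each node of $C_\theta$ to a nearest node of $I_\theta$ in $H$, breaking ties by names. The connecting path stays inside $\Lambda$ for all but an expected number $o(n)$ of the nodes in $\Lambda$. By mass transport, the number of nodes assigned to a typical node of $I_\theta$ is integrable. The truncation used in (6) now shows that all but $o(n)$ nodes of $C_\theta\cap\Lambda$, in expectation, lie in one component of $H_L$.

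Therefore $\limsup_L EZ_{L,K}/n$ is at most the intensity of the nodes in finite components of size greater than $K$. This tends to $0$ as $K\to\infty$. ∎

### 9.2 Proof of Proposition 2.1(b)

Substitute $y=(X_t(u)-X_t(v))/(w_uw_v)^{1/d}$ in the Mecke formula. The moment conditions on $\rho$, the weights and the steps then give Assumption 1. By the displacement theorem [11], the positions at each time are again Poisson, which gives stationarity in time.

Put $z=X_T(u)-X_T(v)$. By isotropy, $f$ is a function of $(w_u,w_v,|z|)$. We show that this triple is a Borel function of countably many limits in probability of graph statistics. This implies Assumption 4(ii), because a bounded Borel function can be approximated in probability by continuous functions of finitely many coordinates.

An integrable, radially nonincreasing function is a mixture of indicators of centered balls. The convolution of two such indicators, with radii $a$ and $b$, is radially nonincreasing. It is strictly decreasing for $|a-b|<|z|<a+b$.

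*Constant weights.* After rescaling $\rho$, we may take $w=1$. By the law of large numbers for U-statistics, the number of $k$-step paths from $u$ to $v$ in $G_T$, divided by $\lambda^{k-1}$, converges in probability to the convolution power $\rho^{*k}(z)$ for $k\ge2$.

Take $a$ and $b$ near a common point of the support of the mixing measure. This shows that the convolution square of a radially nonincreasing function is strictly decreasing wherever it is positive. The supports of $\rho^{*2^j}$ exhaust $\mathbb R^d$. Hence the values $\rho^{*2^j}(z)$, $j\ge1$, determine $|z|$.

*Strictly decreasing $\rho$.* The degree of $u$ in $G_T$, divided by $\lambda$, converges to $w_u\,E[w]\int\rho(|y|)\,dy$. This determines $w_u$, and likewise $w_v$.

The number of common neighbors, divided by $\lambda$, converges to $E_w[(\rho_{w_uw}*\rho_{w_vw})(z)]$, where $\rho_a(y)=\rho(|y|/a^{1/d})$. This limit is finite and positive. The mixing measures now have full support, so the limit is strictly decreasing in $|z|$ and determines it.

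In both cases some limiting path count is positive. Thus $u$ and $v$ are connected with positive probability at every $\lambda$, which is Assumption 4(i). They are also connected with probability tending to $1$ as $\lambda\to\infty$, so the estimators may be set to zero on disconnected pairs. ∎
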